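# Sublinear-Load Maximal Matching in Clique Networks with Polynomially Many Players

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximal matching in an $n$-vertex graph whose vertices are partitioned among $k$ players, any two of whom can exchange $O(\beta\log n)$ bits per round. For general graphs, the best previous bound that we know of is $\tilde O(\lceil n/(\beta k)\rceil)$ rounds. This is the time needed to tell every player which vertices are matched.

We show that this cost can be avoided when the number of players is polynomial in $n$. For every constant $\gamma>0$, there is a constant $\varepsilon>0$ such that, for $n^\gamma\le k\le n$, a randomized algorithm finds a maximal matching with high probability in $\tilde O(\lceil n/(\beta k^{1+\varepsilon})\rceil)$ rounds. It works for every graph and every balanced partition, and each player sends and receives only $\tilde O(n/k^{\varepsilon})$ messages. The same bounds hold for maximal independent set.

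The main tool is a decomposition of permutation matrices over $\mathbb F_2$. Each such matrix is the sum of a matrix of polynomially smaller rank and a matrix supported on a sparse set of positions, where this set does not depend on the permutation.

## 1 Introduction

When a large graph is spread over many machines, much of the communication serves to tell vertices about the state of their neighbors. Maximal matching is a basic example. A *matching* is a set of vertex-disjoint edges, and it is *maximal* if no edge joins two unmatched, or *free*, vertices. The standard distributed algorithms repeatedly match some vertices and then notify their neighbors.

A single machine may be adjacent to all $n$ vertices. If it has $k$ links, the notifications take about $n/k$ rounds. This is the cost of the maximal matching algorithm with which Li, Robinson, and Zhu [18] initialize their batch-dynamic algorithm. The same term has appeared in the bounds for maximal independent set (MIS) and breadth-first search (BFS) since the $k$-machine model was introduced [14]. In this work, we show that it is not inherent when $k$ is polynomial in $n$.

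**The $k$-Clique Message Passing Model.** We use the model of [18]. There are $k$ players, numbered $1,\dots,k$, who have private randomness and operate in synchronous rounds. A *message* consists of $O(\log n)$ bits. In each round, a player can send $\beta\ge1$ messages to every other player.

The case $\beta=1$ with a random vertex partition is the $k$-machine model. The case $\beta=1$ and $k=n$ with one vertex per player is the congested clique.

**Input Assignment and Output.** The input graph $G$ has $m$ edges and vertex IDs $1,\dots,n$. Each vertex is *hosted* by one player, and $V(P)$ is the set of vertices hosted by $P$. A player knows the neighbors of its vertices and the hosts of these neighbors. Hence both $P$ and $Q$ know all edges between $V(P)$ and $V(Q)$.

We call a partition *balanced* if every player hosts $O((n/k)\log n)$ vertices. A random partition is balanced with high probability. Each player must output the matched edges incident to its vertices. We say that a vertex knows something if its host does.

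**Steps and Load.** We describe algorithms in *steps*. In one step, each player sends messages to arbitrary players. The *load* is the maximum number of messages that a player sends or receives. A step of load $\Lambda$ takes $\tilde O(\lceil \Lambda/(\beta k)\rceil)$ rounds (Lemma 4).

Throughout, $\gamma\in(0,1]$ is a constant, and the constants in $O(\cdot)$ may depend on it. The notation $\tilde O(\cdot)$ also hides factors polylogarithmic in $n$. Logarithms have base 2, and $H$ is the binary entropy function. "With high probability" (w.h.p.) means with probability at least $1-n^{-c}$, for any desired constant $c$.

**Local Memory.** The model does not limit local resources. Our algorithms use polynomial local time and memory. We do not claim the sharper memory bound of [18].

### 1.1 Our Contributions

Our main result is the following.

**Theorem 1.** *For every constant $\gamma\in(0,1]$, there is a constant $\varepsilon=\Omega(\gamma^2/\log^2(2/\gamma))$ such that the following holds for $n^\gamma\le k\le n$. For every graph and every balanced partition, the players can compute a maximal matching w.h.p. in*
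$$\tilde O\left(\left\lceil\frac{n}{\beta\,k^{1+\varepsilon}}\right\rceil\right)$$
*rounds, with each player sending and receiving $\tilde O(n/k^\varepsilon)$ messages. The same holds for MIS.*

This improves the $O(\lceil n/(\beta k)\rceil\log n)$ bound of [18] by a polynomial factor whenever $k\ge n^\gamma$ and $\beta k\le n^{1-\Omega(1)}$.

The total communication is $\tilde O(nk^{1-\varepsilon})$ bits. If the *edges* are partitioned instead, even a constant-factor approximation of maximum matching requires $\Omega(nk)$ bits [11]. It is therefore essential that each edge is known to the hosts of both endpoints.

Theorem 1 rests on a general primitive, which we call *neighbor search*. A subgraph $F$ of $G$ is *known* if every vertex knows whether it belongs to $F$ and which of its edges do.

**Theorem 2.** *Let $\gamma$, $\varepsilon$, and $k$ be as in Theorem 1. Let $F$ be a known subgraph with at most $N$ vertices per player, where all players know $N$. Suppose that each vertex in a set $B\subseteq V(F)$ holds a token of $O(\log n)$ bits, and that only its host knows its membership in $B$. Then, w.h.p., every vertex with an $F$-neighbor in $B$ can learn the token of one such neighbor in $\tilde O(1)$ steps of load $\tilde O(Nk^{1-\varepsilon})$.*

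In particular, one round of any *beeping* algorithm, in which each vertex learns whether some neighbor beeped, can be simulated within the bounds of Theorem 1.

We give two further applications. The first concerns the batch-dynamic setting of [18]. There, an *adaptive adversary* chooses a balanced partition and sees the players' states before choosing each batch of at most $\ell$ edge insertions and deletions.

**Corollary 3.** *Let $\gamma$, $\varepsilon$, and $k$ be as in Theorem 1. A maximal matching can be maintained against an adaptive adversary with initialization time $\tilde O(\lceil n/(\beta k^{1+\varepsilon})\rceil)$ and update time $\tilde O(\lceil\min\{\ell,n/k^\varepsilon\}/(\beta k)\rceil)$. The initialization and each update succeed w.h.p.*

**Theorem 4.** *Let $\gamma$ and $\varepsilon$ be as in Theorem 1, and let $n^\gamma\le k\le n^{0.99}$. Suppose that $G$ is connected, has diameter $D$, and is partitioned at random. Then, w.h.p., every vertex can learn its exact distance from a given source and its parent in a BFS tree in $\tilde O(n/k^{1+\varepsilon/4}+D)$ rounds. Parents are not required to learn their children.*

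In Section 5, we specialize to $k=n$ and obtain a maximal matching in the congested clique with $\tilde O(n^{2-1/70})$ messages and $\tilde O(1)$ rounds. Whether $o(n^2)$ messages suffice was left open in [18].

These results are asymptotic. The exponent $\varepsilon$ is very small, and we have not optimized it. The optimal round complexity remains open, as does the case $k=n^{o(1)}$.

### 1.2 Related Work

Klauck et al. [14] obtained $\tilde O(n/k)$ rounds for MIS and $\tilde O(n/k+D)$ rounds for BFS in the $k$-machine model. For MIS, Konrad et al. [16] proved an upper bound of $\tilde O(\min\{n/k,m/k^2\})$ and a lower bound of $\tilde\Omega(n/k^2)$. PRAM simulation gives $\tilde O(m/k^2)$ rounds for maximal matching [4]. These algorithms do not improve on $n/k$ when $m\ge nk$.

Recently, Latypov, Lenzen, and Uitto [17] computed a maximal matching in $\tilde O(n/k^2+1)$ rounds in *nearly regular* graphs, whose degrees lie in $[\Delta-\sqrt\Delta,\Delta]$. Their algorithm also avoids notifying neighbors, by using regularity to make blind proposals succeed. It is much faster than ours on those graphs, whereas Theorem 1 makes no assumption on the graph. Robinson and Zhu [25] studied dynamic approximate maximum matching under vertex partitioning.

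The fact that both endpoints know an edge underlies graph sketching [1] and its applications to connectivity and spanning trees [13, 23]. Those sketches find edges that *leave* a vertex set. Maximal matching requires edges *inside* the set of free vertices, and these cancel in the sketches. Pai et al. [22] studied message-efficient symmetry breaking in the CONGEST model.

We build on several earlier ideas:

- Lemma 1 is essentially known. It is a matrix form of the protocol of Babai, Gál, Kimmel, and Lokam [5] for the generalized addressing function. The rank argument is also that of Croot, Lev, and Pach [8], which Dvir and Edelman [10] applied to matrix rigidity.
- Lemma 2 is a statement in Valiant's common bits model [26]. Pudlák, Rödl, and Sgall [24] obtained nearly logarithmic savings for general permutations, and Ambainis [2] obtained larger, subpolynomial savings for cyclic shifts. We are not aware of an earlier polynomial saving for general permutations. Our proof combines Lemma 1 with Beneš networks [6].
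- Lemma 7 uses the fingerprints of Kleitman and Winston [15] and the syndromes of BCH codes [7].
- The outer loops in Section 4 are standard variants of the algorithms of Israeli and Itai [12] and Luby [19].

## 2 A Decomposition of Sparse Matrices

In this section, all matrices are over $\mathbb F_2$. We write $\oplus$ for bitwise XOR and $|x|$ for Hamming weight. Given a set $S$ of bit strings, a matrix $M$ is *$S$-supported* if $M(x,x')\ne0$ implies $x\oplus x'\in S$.

Our goal is one small set $S$ such that *every* sparse matrix is $S$-supported up to a low-rank error. All decompositions below can be computed deterministically in polynomial time.

### 2.1 Shifts

For $s\in\{0,1\}^b$, let $T_s$ be the permutation matrix of $x\mapsto x\oplus s$.

**Lemma 1.** *Let $0<\eta<1$. For every $s\in\{0,1\}^b$, we can write $T_s=M_s+L_s$, where $M_s(x,x')\neq0$ implies $|x\oplus x'|\le\eta b$, and*
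$$\operatorname{rank}L_s\le 2e^{-\eta^2b/2}\cdot2^b.$$

*Proof.* Identify bit strings with subsets of $\{1,\dots,b\}$. Consider the algebra
$$\mathbb F_2[g_1,\dots,g_b]/(g_1^2+1,\dots,g_b^2+1)$$
with basis $g^x=\prod_{t\in x}g_t$. In this basis, $T_s$ is multiplication by $g^s$.

Put $z_t=1+g_t$, so that $z_t^2=0$. The products $z^I=\prod_{t\in I}z_t$ form a second basis. The product $z^Iz^J$ equals $z^{I\cup J}$ if $I$ and $J$ are disjoint, and it is zero otherwise. Moreover,
$$g^s=\prod_{t\in s}(1+z_t)=\sum_{I\subseteq s}z^I.$$
Let $M_s$ be multiplication by the sum of the terms with $|I|\le\eta b$, and let $L_s$ be multiplication by the sum of the other terms. Since $z^I=\sum_{e\subseteq I}g^e$, the matrix $M_s$ has the claimed support.

If $|J|>(1-\eta)b/2$, then $L_sz^J$ is a combination of elements $z^K$ with $|K|>(1+\eta)b/2$. Therefore,
$$\operatorname{rank}L_s\le\#\{J:|J|\le(1-\eta)b/2\}+\#\{K:|K|>(1+\eta)b/2\}.$$
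By Hoeffding's inequality, each count is at most $e^{-\eta^2b/2}\,2^b$. ∎

### 2.2 Arbitrary Permutations

Let $X=(\{0,1\}^b)^q$. We view $x=(x_1,\dots,x_q)\in X$ as an address with $q$ *registers*. The idea is to carry out all complicated operations in register 1. We move the other registers there and back using only shifts, which Lemma 1 replaces by small changes.

**Lemma 2.** *Let $0<\eta<1$ and*
$$S=\{x\in X:\ |x_t|\le4\eta b\text{ for all }t\ge2\}.$$
*Every permutation matrix on $X$ is the sum of an $S$-supported matrix and a matrix of rank at most $8q\,e^{-\eta^2b/2}|X|$.*

*Proof.* Call a permutation *$t$-local* if it changes only register $t$. The change may depend on all registers.

**Factoring into local permutations.** We first recall why every permutation $\pi$ is a product of local permutations acting on registers $1,2,\dots,q,\dots,2,1$, in this order [6].

For $q>1$, write an address as $(a,w)$, where $a$ is register 1. Form a bipartite multigraph with an edge from $w$ to $w'$ for each relation $\pi(a,w)=(a',w')$. This graph is $2^b$-regular. By König's theorem, it has a proper edge coloring with colors in $\{0,1\}^b$. If the edge of this relation has color $c$, we factor it as
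$$(a,w)\mapsto(c,w)\mapsto(c,w')\mapsto(a',w').$$
All three maps are permutations, and the outer two are 1-local. For each $c$, the middle map permutes the other $q-1$ registers. Applying induction for all $c$ simultaneously proves the claim.

**Moving the work to register 1.** For $t\ge2$, define the permutations
$$A_t:\ x_t\leftarrow x_t\oplus x_1,\qquad B_t:\ x_1\leftarrow x_1\oplus x_t.$$
The map $B_t$ is 1-local, and $\sigma_t=B_tA_tB_t$ swaps registers 1 and $t$. Every $t$-local permutation equals $\sigma_t\pi'\sigma_t$ for some 1-local $\pi'$.

Consequently, $\pi$ is a product in which each $A_t$ occurs at most four times and every other factor is 1-local.

**Replacing the shifts.** Once all registers except $t$ are fixed, $A_t$ acts on register $t$ as $T_{x_1}$. Thus the matrix of $A_t$ is a direct sum of shift matrices. Replace each summand $T_s$ by $M_s$ from Lemma 1, and call the result $\tilde A_t$. Then
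$$\operatorname{rank}(A_t-\tilde A_t)\le2e^{-\eta^2b/2}|X|.$$
A nonzero entry of $\tilde A_t$ connects two addresses that differ only in register $t$, and there in at most $\eta b$ bits.

Now replace the occurrences of the $A_t$ in our product by $\tilde A_t$, one at a time, and let $M$ be the final product. There are fewer than $4q$ replacements. Each changes the product by a matrix of rank at most $2e^{-\eta^2b/2}|X|$, which gives the rank bound.

If $M(x,x')\ne0$, then some sequence of nonzero entries of the factors leads from $x$ to $x'$. Along this sequence, a register $t\ge2$ changes at most four times, by at most $\eta b$ bits each time. Hence $x\oplus x'\in S$. ∎

### 2.3 Extending the Decomposition to Sparse Matrices

From now on, we assume $n^\gamma\le k\le n$ and fix the parameters as follows. Let $\theta=1/140$, let $\eta\in(0,1/8)$ satisfy $H(4\eta)=\theta\gamma/2$, and put
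$$\varepsilon=\theta\eta^2/18,\qquad d=k^\varepsilon.$$
Since $\eta=\Theta(\gamma/\log(2/\gamma))$, the constant $\varepsilon$ is as claimed in Theorem 1. Note also that $\varepsilon<\theta$.

**Lemma 3.** *Let $k^\theta<N\le n$. There are an address space $X$ with $2N\le|X|=O(N)$ and a set $S\subseteq X$ with $|S|=O(k^\theta)$, both depending only on $N$, $k$, and $\gamma$, with the following property. Every $X\times X$ matrix with at most $dN$ nonzero entries is the sum of an $S$-supported matrix and a matrix of rank $O(N/d)$.*

*Proof.* Take $X$ and $S$ from Lemma 2 with
$$q=\left\lceil\frac{2\log(2N)}{\theta\log k}\right\rceil,\qquad b=\left\lceil\frac{\log(2N)}q\right\rceil.$$
We have $q=O(1)$ because $N\le k^{1/\gamma}$, and $2N\le|X|\le2^{q+1}N$. Since $\log(2N)\ge\theta\log k$, we also have $q\le3\log(2N)/(\theta\log k)$. Hence
$$\tfrac\theta3\log k\le b\le\tfrac\theta2\log k+1.$$
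A Hamming ball of radius $4\eta b$ has at most $2^{H(4\eta)b}$ points, so
$$|S|\le2^b\,|X|^{H(4\eta)}=O(k^{\theta/2}n^{\theta\gamma/2})=O(k^\theta).$$
Furthermore, $e^{-\eta^2b/2}\le k^{-\theta\eta^2/6}=d^{-3}$. Thus the rank bound in Lemma 2 is $O(N/d^3)$.

Consider a matrix with at most $dN$ nonzero entries. At most $N/d$ rows and at most $N/d$ columns contain more than $d^2$ of them. The entries in these rows and columns form a matrix of rank at most $2N/d$.

By König's theorem, the remaining entries split into at most $d^2$ matrices with at most one nonzero entry per row and column. Each of these is a permutation matrix with some rows set to zero. Zeroing rows increases neither support nor rank, so Lemma 2 applies to each of them. The total rank is at most $2N/d+d^2\cdot O(N/d^3)=O(N/d)$. ∎

## 3 An Algorithm for Neighbor Search

In this section, we prove Theorem 2. We start with the standard two-hop routing argument [27].

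**Lemma 4.** *A step of load $\Lambda\le n^{O(1)}$ can be performed w.h.p. in $\tilde O(\lceil\Lambda/(\beta k)\rceil)$ rounds, with each player handling $O(\Lambda+\log n)$ messages.*

*Proof.* Send each message through an independent, uniformly random relay. In each hop, the number of messages on a given link is a sum of independent indicators with mean at most $\Lambda/k$. The number of messages at a given relay is such a sum with mean at most $\Lambda$. Chernoff bounds [21] and a union bound complete the proof. ∎

Player 1 can distribute $\tilde O(1)$ random bits along a binary tree in $O(\log k)$ steps of load $\tilde O(1)$. We may therefore use shared $O(\log n)$-wise independent hash functions [9].

We fix a field $\mathbb F$ of characteristic 2 whose elements have $O(\log n)$ bits. We choose it large enough to encode an ID together with a token as a nonzero element.

### 3.1 High-level Overview

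Consider two players $P$ and $Q$. Sending the state of all vertices of $Q$ to $P$ takes $N$ messages, but we can afford only $\tilde O(N/d)$ messages per pair. We proceed in three stages.

1. After a short exchange, only $dN$ of the edges between $V(P)$ and $V(Q)$ remain relevant. Searching along these edges reduces to multiplying a sparse matrix by a vector.
2. The two players split this matrix according to Lemma 3. They handle the low-rank part by direct communication.
3. The remaining entries lie in the *same* positions for all pairs of players. Each position defines a $k\times k$ matrix, and all players cooperate to multiply it by a vector with load polynomially smaller than $k$.

We describe the stages in reverse order.

### 3.2 Special Case: One Value per Player

**Lemma 5.** *Let $W\in\mathbb F^{k\times k}$ and $y\in\mathbb F^k$. Suppose that both $P$ and $Q$ know $W(P,Q)$, and that $Q$ knows $y_Q$. Then every player $P$ can learn $(Wy)_P$ deterministically in three steps of load $O(k^{69/70})=O(k^{1-2\theta})$.*

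*Proof.* Choose $\kappa=2^b$ with $\sqrt k/2<\kappa\le\sqrt k$, and split the players into groups of size $\kappa$. Fill the last group with dummy players whose entries are zero, each simulated by a different real player. The groups divide $W$ into $O(k)$ *tiles* of size $\kappa\times\kappa$. Assign a *helper* to each tile so that every player helps with $O(1)$ tiles.

Apply Lemma 1 with $1/5$ in place of $\eta$, and put $M'_s=M_sT_s$ and $L'_s=L_sT_s$. Since $T_s^2$ is the identity matrix $I$, for every $s\in\{0,1\}^b$ we have
$$I=L'_s+M'_s,\qquad M'_s(x,x')\ne0\ \Rightarrow\ |x\oplus x'\oplus s|\le b/5. \tag{1}$$
The rank of $L'_s$ is at most $2e^{-b/50}\kappa\le2\kappa^{34/35}$. All players know these matrices. Hence a vector in the image of $L'_s$ can be transmitted with $2\kappa^{34/35}$ messages, by sending its coordinates in a fixed basis.

Label the members of each group by $\{0,1\}^b$. Fix a tile, and write $W$ and $y$ for the corresponding submatrix and subvector. Let $w_j$ be column $j$ of the tile. By (1),
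$$y_j=(L'_iy)_j+(M'_iy)_j\qquad\text{and}\qquad W(i,j)=(L'_jw_j)_i+(M'_jw_j)_i.$$
Substitute the first identity into $\sum_jW(i,j)y_j$. Then substitute the second identity into the part containing $M'_i$. This gives
$$(Wy)_i=\sum_jW(i,j)(L'_iy)_j+\sum_j(L'_jw_j)_i\,(M'_iy)_j+\sum_{i'}c(i',i), \tag{2}$$
where
$$c(i',i)=\sum_{j,j'}M'_j(i,i')\,M'_i(j,j')\,W(i',j)\,y_{j'}.$$

In a nonzero term of $c(i',i)$, both $i'$ and $j'$ are within distance $b/5$ of $i\oplus j$. Hence $|i'\oplus j'|\le2b/5$. It follows that row player $i'$ can compute $c(i',i)$ for *all* $i$ from its own row and the values $y_{j'}$ with $|i'\oplus j'|\le2b/5$. There are at most $\kappa^{H(2/5)}\le\kappa^{34/35}$ such values.

The players process all tiles in parallel:

1. Each column player $j$ sends $y_j$ and $L'_jw_j$ to the helper.
2. The helper sends each row player $i$ the vector $L'_iy$, the value of the second sum in (2), and all $y_{j'}$ with $|i\oplus j'|\le2b/5$.
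3. For every $i$ in its group, player $i'$ adds up $c(i',i)$ over all tiles in which it is a row player. It sends this single value to $i$.

Player $i$ computes the first sum in (2) itself. It can thus add up (2) over all of its tiles, which gives the desired output.

A player is a row or column player in $O(\sqrt k)$ tiles, and a helper serves $O(\sqrt k)$ players. The first two steps therefore have load $O(\sqrt k\,\kappa^{34/35})=O(k^{69/70})$. The last step has load $O(\kappa)$. ∎

### 3.3 Sums over Sparse Edge Sets

**Lemma 6.** *Suppose that each player hosts at most $N\le n$ participating vertices, and that each such vertex $u$ holds a value $y_u\in\mathbb F$. For every ordered pair $(P,Q)$, let $K_{PQ}\subseteq V(P)\times V(Q)$ be a set of pairs of participating vertices that both $P$ and $Q$ know. Let $K$ be the union of these sets. Then, w.h.p., every participating vertex $v$ can learn*
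$$\sum_{u:\,(v,u)\in K}y_u$$
*in $\tilde O(1)$ steps, with the following load:*

*(a) $\tilde O(N^2k^{1-2\theta})$, for arbitrary sets $K_{PQ}$;*

*(b) $\tilde O(Nk^{1-\varepsilon})$, if $N>k^\theta$ and $|K_{PQ}|\le dN$ for all $P$ and $Q$.*

*Proof.* In case (b), take $X$ and $S$ from Lemma 3. In case (a), take $S=X=\{0,1\}^{\lceil\log(2N)\rceil}$.

**Assigning addresses.** The players share $O(\log n)$ independently chosen, pairwise independent hash functions $h_t$ from IDs to $X$. A vertex is *isolated* by $h_t$ if no other participating vertex of its host has the same hash value. Since $|X|\ge2N$, this happens with probability at least $1/2$. Thus, w.h.p., every vertex is isolated by some $h_t$. The first such $t$ is the *class* of the vertex, and its host knows it.

Fix two classes $t$ and $t'$. Let $W_{PQ}(x,x')$ be the parity of the number of pairs $(v,u)\in K_{PQ}$ with $h_t(v)=x$ and $h_{t'}(u)=x'$. We count pairs of all classes here, so both $P$ and $Q$ know $W_{PQ}$. This matrix has at most $|K_{PQ}|$ nonzero entries.

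Player $Q$ forms a vector $Y_Q\in\mathbb F^X$. It sets $Y_Q(h_{t'}(u))=y_u$ for each of its vertices $u$ of class $t'$, and sets all other coordinates to zero. For a vertex $v\in V(P)$ of class $t$, isolation gives
$$\Big(\sum_QW_{PQ}Y_Q\Big)(h_t(v))=\sum_{\substack{u:\,(v,u)\in K\\ u\text{ has class }t'}}y_u.$$
It therefore suffices to deliver $\sum_QW_{PQ}Y_Q$ to $P$ for each of the $O(\log^2n)$ pairs of classes.

**The low-rank part.** In case (b), players $P$ and $Q$ compute the same decomposition $W_{PQ}=M_{PQ}+L_{PQ}$ from Lemma 3. Player $Q$ sends $L_{PQ}Y_Q$ to $P$, using $O(N/d)$ coordinates in a common basis of the image of $L_{PQ}$. The load is $O(kN/d)=O(Nk^{1-\varepsilon})$.

In case (a), we put $M_{PQ}=W_{PQ}$ and skip this step.

**The $S$-supported part.** For each $x\in X$,
$$\Big(\sum_QM_{PQ}Y_Q\Big)(x)=\sum_{s\in S}\ \sum_QM_{PQ}(x,x\oplus s)\,Y_Q(x\oplus s).$$
For fixed $x$ and $s$, the inner sums for all $P$ form one instance of Lemma 5. We run these $|X||S|$ instances in parallel, with load $O(N|S|k^{1-2\theta})$. This is $O(N^2k^{1-2\theta})$ in case (a). In case (b), it is $O(Nk^{1-\theta})\le O(Nk^{1-\varepsilon})$. ∎

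### 3.4 Arbitrary Graphs

We now remove the sparsity assumption, provided that each searching vertex has only a few neighbors to find. The graph $F$ itself may be dense.

**Lemma 7.** *Consider the setting of Theorem 2, and let $A\subseteq V(F)$ be a set whose members know that they belong to it. Suppose that every vertex of $A$ has at most $r$ $F$-neighbors in $B$, for a known $r=O(\log n)$. Then, w.h.p., every vertex of $A$ can learn the IDs and tokens of all these neighbors in $\tilde O(1)$ steps of load $\tilde O(Nk^{1-\varepsilon})$. If $N=1$, the load is $\tilde O(k^{69/70})$.*

*Proof.* All neighborhoods in this proof refer to $F$, and we may assume that $N\le n$. First suppose that $N>k^\theta$.

**Sparsification.** For each player $Q$, player $P$ greedily constructs a *fingerprint* $C\subseteq A\cap V(P)$, starting from the empty set. Let $Z$ denote the set of neighbors of $C$ in $V(Q)$. As long as some vertex of $A\cap V(P)$ has more than $d$ neighbors in $V(Q)\setminus Z$, player $P$ adds it to $C$. Each addition enlarges $Z$ by more than $d$, so $|C|\le N/d$.

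Player $P$ sends $C$ to $Q$. Player $Q$ computes $Z$ and replies with the IDs and tokens of $Z\cap B$. Since $C\subseteq A$, we have $|Z\cap B|\le r|C|$. These two steps have load $O(rkN/d)$.

Define $K_{PQ}$ as the set of adjacent pairs $(v,u)$ such that

- $u\in V(Q)\setminus Z$, and
- $v\in V(P)$ has at most $d$ neighbors in $V(Q)\setminus Z$.

This set depends only on $C$ and on the edges between $V(P)$ and $V(Q)$, so both players know it. It has size at most $dN$.

Consider a vertex $v\in A\cap V(P)$. By the stopping rule, $K_{PQ}$ contains all edges from $v$ to $V(Q)\setminus Z$. Moreover, $v$ knows its neighbors in $Z\cap B$ from the reply. It only remains for $v$ to learn
$$B_v=\{u\in B:(v,u)\in K\}.$$

**Recovery.** Encode the ID and token of each $u\in B$ as a nonzero element $a_u\in\mathbb F$. These elements are distinct. For $e=1,\dots,2r$, apply Lemma 6(b) with $y_u=a_u^e$ for $u\in B$ and $y_u=0$ otherwise. Vertex $v$ learns the power sums $\sum_{u\in B_v}a_u^e$.

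Suppose that two different sets of at most $r$ nonzero field elements had the same power sums. Their symmetric difference would give a linear dependence among at most $2r$ distinct vectors $(a,a^2,\dots,a^{2r})$ with $a\ne0$. The Vandermonde determinant rules this out. Hence the power sums determine $\{a_u:u\in B_v\}$, and BCH decoding finds this set in polynomial time.

If $N\le k^\theta$, we skip the sparsification and let $K$ consist of all adjacent pairs. We perform the recovery with Lemma 6(a). The load is $\tilde O(N^2k^{1-2\theta})\le\tilde O(Nk^{1-\varepsilon})$. For $N=1$, it is $\tilde O(k^{69/70})$. ∎

### 3.5 Completing the Proof of Theorem 2

For $j=\lceil\log n\rceil,\dots,1,0$, each vertex of $B$ joins a set $B_j$ independently with probability $2^{-j}$. Let $A$ be the set of vertices that have not yet obtained a token. We apply Lemma 7 to $A$ and $B_j$. A vertex that finds neighbors keeps the token of the one with the smallest ID.

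We need to check the hypothesis of Lemma 7. Suppose that $v$ has $f$ neighbors in $B$. At the first level, $f\le2^j$. At a later level $j$, the vertex $v$ is still in $A$ with probability at most $e^{-f/2^{j+1}}$.

Thus, w.h.p., every vertex of $A$ at level $j$ satisfies $f=O(2^j\log n)$. By a Chernoff bound, it then has $O(\log n)$ neighbors in $B_j$, as required. Since $B_0=B$, every vertex with $f>0$ eventually obtains a token. ∎

## 4 Maximal Matching and Maximal Independent Set

Both algorithms maintain a set $U$ of undecided vertices, where each vertex knows only its own membership. They run in phases $\Delta=2^{\lceil\log n\rceil},\dots,4,2,1$. Each phase has $\Theta(\log n)$ iterations, and each iteration uses fresh randomness. We show that the following holds w.h.p.

**Invariant 1.** *Throughout phase $\Delta$, the graph $G[U]$ has maximum degree at most $\Delta$. At the end of the phase, its maximum degree is at most $\Delta/2$.*

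The set $U$ only shrinks. It therefore suffices to show that, in each iteration, a vertex with more than $\Delta/2$ neighbors in $U$ leaves $U$ with constant probability. After the last phase, $G[U]$ has no edges.

### 4.1 Maximal Matching

Here $U$ is the set of free vertices, and we may start from any matching. Let $r=\Theta(\log n)$ be sufficiently large. An iteration works as follows.

1. **Sampling Step.** A shared $r$-wise independent hash function selects each edge of $G$ with probability $p=1/(4\Delta)$. The selected edges form a known spanning subgraph $F$.
2. **Search Step.** Using Lemma 7 with $A=B=U$, every free vertex learns its neighbors in $F[U]$.
3. **Matching Step.** A free vertex with exactly one such neighbor sends it a request. Two vertices that request each other become matched.

A free vertex has at least $r$ neighbors in $F[U]$ with probability at most $\binom\Delta rp^r\le4^{-r}$. Hence Lemma 7 applies w.h.p., and the Matching Step has load $O(rN)$.

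The edges added are exactly the isolated edges of $F[U]$, so the result remains a matching.

An edge of $G[U]$ is adjacent to at most $2\Delta$ others. By pairwise independence, it is selected and isolated with probability at least $p-2\Delta p^2=p/2$. For different edges at the same vertex, these events are disjoint. A vertex of degree more than $\Delta/2$ is therefore matched with probability at least $(\Delta/2)(p/2)=1/16$. This proves Invariant 1, and so the final matching is maximal.

### 4.2 Maximal Independent Set

Initially, $U$ contains all vertices. In an iteration, each vertex of $U$ marks itself independently with probability $1/(2\Delta)$. A marked vertex without a marked neighbor joins the independent set. It then leaves $U$, together with its neighbors. Two applications of Theorem 2 implement this.

Suppose that $v\in U$ has more than $\Delta/2$ neighbors in $U$. With probability at least $1-e^{-1/4}$, one of them is marked. Condition on $u$ being the marked neighbor with the smallest ID. Each of the at most $\Delta$ neighbors of $u$ in $U$ is then marked with probability at most $1/(2\Delta)$. So $u$ joins the independent set with probability at least $1/2$.

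Thus $v$ leaves $U$ with probability at least $1/10$, which proves Invariant 1. After the last phase, the remaining vertices of $U$ join the independent set.

### 4.3 Completing the Proofs of Theorem 1 and Corollary 3

For a balanced partition, we can take $N=\tilde O(n/k)$. Each algorithm has $O(\log^2n)$ iterations, and hence $\tilde O(1)$ steps of load $\tilde O(n/k^\varepsilon)$. Theorem 1 now follows from Lemma 4.

For Corollary 3, we initialize with Theorem 1. After a batch, we drop the deleted edges from the matching and rerun the algorithm of Section 4.1 on the free vertices. The random bits are drawn after the batch is fixed, so the adaptivity of the adversary has no effect. This gives the claimed update time for $\ell\ge n/k^\varepsilon$.

For smaller $\ell$, we implement the Search Step by broadcasting. The Spreading procedure of [18] delivers any $x$ messages to all players in $O(\lceil x/(\beta k)\rceil)$ rounds.

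Let $U'$ be the set of currently free endpoints of updated edges, so that $|U'|\le2\ell$. Since the old matching was maximal, every edge of $G[U]$ has an endpoint in $U'$. In each iteration, the players first spread $U'$. Each free vertex then spreads its $F$-edges to $U'$, of which there are $O(r\ell)$ in total w.h.p. Now all players know $F[U]$ and can perform the Matching Step locally. The update takes $\tilde O(\lceil\ell/(\beta k)\rceil)$ rounds. ∎

## 5 Maximal Matching in the Congested Clique Model

We now consider one vertex per player. Because we bound the load of every player, our algorithms also apply to the *node-capacitated clique* [3], in which a node may send and receive only $O(\log n)$ messages per round. The algorithms of [3] take time nearly linear in the arboricity, which can be $\Theta(n)$. The faster matching algorithm of [17] requires nearly regular graphs.

**Theorem 5.** *Suppose that $k=n$ and that each player hosts one vertex. In every graph, a maximal matching and an MIS can be computed w.h.p.*

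1. *in the congested clique, with $\tilde O(n^{2-1/70})$ messages and $\tilde O(1)$ rounds;*
2. *in the node-capacitated clique, in $\tilde O(n^{1-1/70})$ rounds.*

*Proof.* By the case $N=1$ of Lemma 7, the algorithms of Section 4 consist of $\tilde O(1)$ steps of load $\Lambda=\tilde O(n^{69/70})$. Lemma 4 gives the first claim.

For the second claim, reserve $\Lambda$ rounds for each step, and send each message in an independent, uniformly random one of these rounds. By a Chernoff bound, every node sends and receives $O(\log n)$ messages per round w.h.p. ∎

## A Proof of Theorem 4

Applying Theorem 2 to the whole graph once per BFS layer would multiply its cost by $D$. Instead, we split the graph into clusters of small diameter, following Miller, Peng, and Xu [20]. Each cluster then takes part in only a few layers. Let $R=k^{\varepsilon/4}$ and $\tau=k^{1-\varepsilon/2}$.

**Clustering.** Each vertex $u$ draws an independent exponential variable $\xi_u$ with mean $R$. W.h.p., all of them are at most an integer $R'=O(R\log n)$. At each time $t=0,\dots,R'$, we do the following:

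1. Every unclustered vertex with a previously clustered neighbor joins the cluster of one such neighbor. We use Theorem 2 with cluster names as tokens.
2. Every vertex $u$ that is still unclustered and satisfies $R'-\lfloor\xi_u\rfloor=t$ becomes the center of a new cluster.

By induction, a vertex $v$ is clustered at time
$$t(v)=\min_u\big(R'-\lfloor\xi_u\rfloor+\operatorname{dist}(u,v)\big),$$
and its center attains this minimum. In particular, two vertices of a cluster are at distance at most $2R'$.

Call $v$ a *boundary vertex* if it has a neighbor in another cluster. The center of that neighbor has value at most $t(v)+2$ in the expression above. So the two smallest values of $\operatorname{dist}(u,v)-\xi_u$ differ by at most 3.

It is shown in [20] that, for any fixed numbers $a_u$, the two smallest values of $a_u-\xi_u$ are within $c$ of each other with probability $O(c/R)$. The expected number of boundary vertices is therefore $O(n/R)$.

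We identify the boundary vertices with $O(\log n)$ applications of Theorem 2, one for each bit position and bit value of the cluster names. We repeat the clustering until there are $O(n/R)$ of them. By Markov's inequality, $O(\log n)$ attempts suffice w.h.p. Since $k\le n^{0.99}$, we have $k^{1+\varepsilon}\le n$, so all attempts together take $\tilde O(Rn/k^{1+\varepsilon})$ rounds.

The neighbor selected in Section 3.5 depends only on the graph, the set $B$, and the coins of the vertices. Thus, outside the failure events, we obtain a clustering that is independent of the vertex partition.

**Preparation.** We treat the source as a boundary vertex, and spread the IDs and cluster names of all boundary vertices. Both endpoints of an edge between clusters are boundary vertices. Hence $G[C]$ is now a known subgraph for every cluster $C$.

Next, we sample each vertex with probability $1/\tau$ and spread the cluster names of the sampled vertices. Let $z_C$ be the number of sampled vertices in $C$. By Chernoff bounds, w.h.p.,
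$$\sum_Cz_C=O(n/\tau)\qquad\text{and}\qquad|C|=O(\tau(z_C+\log n))\ \text{ for all }C.$$
Call $C$ *small* if $z_C=0$, and *large* otherwise. A small cluster has $\tilde O(\tau)$ vertices. Since the partition is random and $\tau\le k$, each player hosts $\tilde O(z_C)$ vertices of a large cluster $C$ w.h.p. The preparation takes $O(n/(Rk))$ rounds.

**Growing the tree.** Suppose that the vertices of BFS layer $V_t$ know that they belong to it. We find the next layer as follows:

1. Spread the boundary vertices of $V_t$.
2. Each vertex of $V_t$ in a small cluster sends its ID to its neighbors in that cluster.
3. In parallel for all *active* large clusters $C$, apply Theorem 2 with $F=G[C]$, $B=V_t\cap C$, and IDs as tokens.

A cluster is active for $2R'+1$ layers, starting with the layer in which its first boundary vertex is spread. All players therefore know which clusters are active. A vertex of $C$ that is closest to the source is a boundary vertex, so every layer that meets $C$ falls into this period.

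It follows that every vertex adjacent to $V_t$ learns a neighbor in $V_t$. The vertices that were not reached before form $V_{t+1}$ and take this neighbor as their parent. The players compute $|V_{t+1}|$ in $O(1)$ rounds and stop when it is zero.

**Running time.** We sum the cost of each step over the at most $D+1$ layers.

Step 1 takes $O(n/(Rk)+D)$ rounds in total.

In Step 2, there are $\tilde O(\tau|V_t|)$ messages, and each vertex sends and receives $\tilde O(\tau)$ of them. This pattern is independent of the partition, so the load is $\tilde O(\tau|V_t|/k+\tau)$ w.h.p. The total is $\tilde O(\tau n/k^2+D)$ rounds.

In Step 3, a large cluster $C$ contributes load $\tilde O(z_Ck^{1-\varepsilon})$ in each of $\tilde O(R)$ layers. These contributions add up to
$$\tilde O\big(R\cdot(n/\tau)\cdot k^{1-\varepsilon}\big)=\tilde O(n/k^{\varepsilon/4}).$$
By Lemma 4, Step 3 takes $\tilde O(n/k^{1+\varepsilon/4}+D)$ rounds in total. This dominates all other costs and completes the proof. ∎
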